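\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FT}{\mathrm{FT}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}

\title{An Elementary Proof and a Correction of the Oracle Inequality\\ for Policy Learning with Continuous Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main theorem of \citet{afx}, an oracle inequality for policy learning when a Rademacher penalty selects both the bandwidth and the policy class. We give a short proof that needs neither Talagrand's inequality nor chaining. The key observation is that the penalty falls short of the overfitting error by little more than an average of holdout errors, so a scalar Bernstein bound suffices. The resulting oracle inequality has the expected penalty as its variance term, with half the coefficient of the original argument. Our closed-form bound on that term carries a logarithm absent from the printed theorem, and we show that this is unavoidable: no estimator satisfies the printed inequality. The theorem is therefore proved in corrected form. We also repair three details of its hypotheses and treat both known and estimated bias bounds.
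\end{abstract}

\section{Introduction}

Many economic policies assign a quantity, such as a price, a transfer, or a length of training. Learning such a policy from data involves two tuning parameters: a bandwidth for estimating welfare and the size of the class over which welfare is maximized. An oracle inequality guarantees that a data-driven choice of the pair does about as well as the best fixed choice.

For binary treatments, \citet{kt} bound the regret of empirical welfare maximization over a fixed class. \citet{mt} select the class by penalization, building on \citet{kol} and \citet{bbl}. For continuous treatments, \citet{kz} study kernel estimates of welfare over a fixed class. \citet{afx}, hereafter AFX, select the bandwidth $h$ and the class $\Pi_k$ together. Their Theorem 1 is an oracle inequality with variance term $\sqrt{d_k/(nh)}$, where $d_k$ is the Vapnik--Chervonenkis (VC) dimension of $\Pi_k$. Its proof uses both tails of Talagrand's inequality, covering numbers of VC classes, and a maximal inequality based on chaining.

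This paper gives a proof without those tools. The Rademacher signs split the sample in two. We evaluate the penalty at the policy that overfits the first part the most. The second part is a holdout sample for that policy, so the remaining error is a sum of conditionally independent variables. Once the penalty is known to be large enough, its size matters at only one nonrandom pair $(h,k)$. There, Chebyshev's inequality and Sauer's lemma suffice.

We do not obtain the printed closed form, because it is false. Theorem \ref{thm:main} has $\sqrt{d_k\log(en/d_k)/(nh)}$ in place of $\sqrt{d_k/(nh)}$ and keeps the other terms and the remainder. Theorem \ref{thm:lower} shows that no estimator can replace this logarithm by any factor that is $o(\log n)$. Three details of the printed hypotheses also need repair, and Section \ref{sec:discussion} lists them. We do not treat AFX's extension to unknown propensity scores.

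Section \ref{sec:setup} introduces the model. Section \ref{sec:ipw} states the oracle inequality, and Section \ref{sec:lower} states the lower bound. Appendix \ref{sec:proofs} contains the proofs, and Appendix \ref{sec:aux} states the four textbook facts on which they draw.

\section{Setup and Notation}\label{sec:setup}

\subsection{Population model}

Let $T\in\mathcal T\subset\mathbb R$ be the treatment, $X$ the covariates, $Y(t)$ the potential outcomes, and $Y=Y(T)$. The conditional density $f(t|x)$ of $T$ is known, and $f_T$ is its marginal density. A policy $\pi$ maps covariates into $\mathcal T$ and has welfare $W(\pi)\equiv\E[Y(\pi(X))]$. Write $W^*(\Pi)\equiv\sup_{\pi\in\Pi}W(\pi)$.

The target class $\Pi_\infty$ is approximated by a sieve $\Pi_1\subset\Pi_2\subset\cdots\subset\Pi_\infty$. Let $d_k<\infty$ be the VC dimension of the subgraphs $\{(x,t):t<\pi(x)\}$, $\pi\in\Pi_k$.

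Define $m(t,x)\equiv\E[Y(t)|X=x]$ and $\mu(t)\equiv\E[Y|T=t]$, both extended by zero outside $\mathcal T$. We write $\varphi^{\FT}(\xi)\equiv\int\varphi(t)e^{\ii t\xi}dt$ for the Fourier transform, $\TV$ for total variation on $\mathbb R$, and $\varsigma=3.14159\ldots$ for the circle constant.

\subsection{Empirical welfare}

The observations $Z_i=(Y_i,T_i,X_i)$, $1\le i\le n$, are iid. For a kernel $K$ and a bandwidth $h$, set
\[
g_{h,\pi}(Z)\equiv\frac1hK\Big(\frac{T-\pi(X)}h\Big)\frac{Y}{f(T|X)},\qquad
\hat W_h(\pi)\equiv\frac1n\sum_{i=1}^ng_{h,\pi}(Z_i),\qquad W_h(\pi)\equiv\E\hat W_h(\pi).
\]
We adopt the usual measurability conventions: suprema over $\Pi_k$ can be computed on a countable subclass, and the maximizers below exist and are measurable.

\section{Learning with Known Propensity Score}\label{sec:ipw}

\subsection{Implementation}

The procedure is that of AFX. Take a countable grid $\mathcal H\subset(0,1)$, which may depend on $n$, and put
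\[
h_{\min}\equiv\inf\mathcal H,\qquad \mathcal I_n\equiv\{(h,k):h\in\mathcal H,\ d_k\le nh^2\}.
\]
Let $\eps_1,\dots,\eps_n$ be independent fair signs, independent of the data, and let $\E_\eps$ average over the signs only. The Rademacher penalty and its mean are
\[
\hat R_{h,k}\equiv\frac2n\E_\eps\sup_{\pi\in\Pi_k}\sum_{i=1}^n\eps_ig_{h,\pi}(Z_i),\qquad \bar R_{h,k}\equiv\E\hat R_{h,k}.
\]
With $r$ and $V$ as in Assumption \ref{ass:smooth} below, the bias penalty is
\[
B(h)\equiv\frac V{2\varsigma}\int|1-K^{\FT}(h\xi)|\,|\xi|^{-(r+1)}d\xi=B(1)h^r.
\]
Given a technical term $\tau(h,k,n)$, compute
\[
\hat\pi_{h,k}\in\argmax_{\pi\in\Pi_k}\hat W_h(\pi),\qquad
\hat Q_{h,k}\equiv\hat W_h(\hat\pi_{h,k})-\hat R_{h,k}-\tau(h,k,n)-B(h).
\]
The learned policy is $\hat\pi\equiv\hat\pi_{\hat h,\hat k}$, where $(\hat h,\hat k)$ maximizes $\hat Q_{h,k}$ over $\mathcal I_n$.

When $(r,V)$ is unknown, AFX adapt a method of \citet{sch}. Split the sample into a fixed number of folds $F_l$, and let $\hat\mu_l,\hat f_l$ estimate $\mu,f_T$ from the data outside $F_l$. Set
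\begin{equation}\label{eqn:muhat}
\hat\mu^{\FT}(\xi)\equiv\frac1n\sum_l\sum_{i\in F_l}\left(\int_{\mathcal T}\hat\mu_l(t)e^{\ii t\xi}dt+\frac{Y_i-\hat\mu_l(T_i)}{\hat f_l(T_i)}e^{\ii T_i\xi}\right).
\end{equation}
Their program fits the lowest line above $\log|\hat\mu^{\FT}(\xi)|$ as a function of $\log\xi$. On a frequency window $[1,\Xi_n]$, its solution is
\[
\hat r\in\argmin_{s\in\mathbb N_+}\hat V(s)\Xi_n^{-s/2},\qquad \hat V\equiv\hat V(\hat r),\qquad\text{where }\ \hat V(s)\equiv\sup_{1\le\xi\le\Xi_n}\xi^{s+1}|\hat\mu^{\FT}(\xi)|.
\]
Substituting $(\hat r,\hat V)$ for $(r,V)$ in $B(h)$ gives $\hat B(h)$. The population counterpart of $\hat V$ is
\[
V_*\equiv\sup_{\xi\ge1}\xi^{r+1}|\mu^{\FT}(\xi)|.
\]

\subsection{Large sample properties}

\begin{assumption}[Unconfoundedness]\label{ass:unconf}
Given $X$, the treatment is independent of $\{Y(t):t\in\mathcal T\}$.
\end{assumption}

\begin{assumption}[Boundedness]\label{ass:bounded}
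$\mathcal T$ is compact, $f\ge\underline f>0$ on $\mathcal T$, and $|Y(t)|\le M$.
\end{assumption}

\begin{assumption}[Kernel]\label{ass:kernel}
$K$ is symmetric, $K^{\FT}=1$ near the origin, and both $\kappa_1\equiv\TV(K)$ and $\kappa_2\equiv\int K^2$ are finite.
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:smooth}
For some $r\in\mathbb N_+$ and $V<\infty$:
\begin{enumerate}
\item[(1)] each $m(\cdot,x)$ is continuous on $\mathbb R$, and $|m^{\FT}(\xi,x)|\le V|\xi|^{-(r+1)}$;
\item[(2)] $\mu^{(r-1)}$ is absolutely continuous on $\mathbb R$, and so is $\mu^{(r)}$ apart from a finite nonempty set of jumps.
\end{enumerate}
\end{assumption}

\begin{assumption}[Bias bound estimation]\label{ass:est}
For each fold, $\hat f_l$ is bounded below by a positive constant, $\E\int(\hat\mu_l-\mu)^2f_T=O(1)$, and $\|\hat\mu_l-\mu\|_\infty\|\hat f_l-f_T\|_\infty=O_p(n^{-1/2})$. The window satisfies $\Xi_n\to\infty$ and $\log\Xi_n=o(\log n)$.
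\end{assumption}

AFX's hypotheses imply Assumptions \ref{ass:unconf}--\ref{ass:kernel} and the conditions on $\hat\mu_l,\hat f_l$. Assumption \ref{ass:smooth}(1) is the Fourier bound on which their bias penalty rests. By integration by parts, it holds if $\partial_t^{r-1}m(\cdot,x)$ is absolutely continuous on $\mathbb R$ and $\TV(\partial_t^rm(\cdot,x))\le V$. Define
\[
\sigma_0\equiv M\sqrt{\kappa_2/\underline f},\qquad b_0\equiv M\kappa_1/\underline f,\qquad
\eta_{h,k}\equiv\sqrt{\frac{d_k\log(en/d_k)}{nh}},
\]
with $\eta_{h,k}=0$ when $d_k=0$.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{ass:unconf}--\ref{ass:kernel} and \ref{ass:smooth}(1) hold, $h_{\min}\gtrsim n^{-1/(2r+1)}$, $\tau\in(0,1)$ on $\mathcal I_n$, and
\begin{equation}\label{eqn:tau}
\limsup_{n\to\infty}\sum_{(h,k)\in\mathcal I_n}\exp\big(-nh\,\tau(h,k,n)^2/C\big)<\infty\quad\text{for every }C>0.
\end{equation}

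\noindent(1) With $B(h)$ known,
\begin{align}
W^*(\Pi_\infty)-W(\hat\pi)\le{}&\inf_{(h,k)\in\mathcal I_n}\Big(W^*(\Pi_\infty)-W^*(\Pi_k)+\bar R_{h,k}+2B(h)+\tau(h,k,n)\Big)\nonumber\\
&+O_p(n^{-r/(2r+1)}).\label{eqn:oracle}
\end{align}
Moreover, with $C_v\equiv2M\sqrt{\kappa_2/\underline f}$, every $(h,k)\in\mathcal I_n$ satisfies
\begin{equation}\label{eqn:size}
\bar R_{h,k}\le2(C_v+9b_0\eta_{h,k})\sqrt{\frac{d_k\log(en/d_k)}{nh}}.
\end{equation}

\noindent(2) Suppose also that Assumptions \ref{ass:smooth}(2) and \ref{ass:est} hold. Let $\gamma>0$ satisfy $V_*\le V<(1+\gamma)V_*$; when $V=V_*$, every $\gamma>0$ qualifies. If $(1+\gamma)\hat B(h)$ replaces $B(h)$ in $\hat Q_{h,k}$, then \eqref{eqn:oracle} holds with $2(1+\gamma)B(h)$ in place of $2B(h)$. The grid may depend on $\hat r$, in which case the conditions above refer to the grid obtained when $\hat r=r$.
\end{theorem}

On $\mathcal I_n$ we have $\eta_{h,k}^2\le h\log(e/h^2)$. Hence $9b_0\eta_{h,k}$ vanishes as $h\to0$, uniformly in $k$ and $n$. It plays the role of the $o(1)$ in AFX's constant $2(C_v+o(1))$, which in their proof is a multiple of $\sqrt{d_k/(nh)}$.

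\subsection{Discussion}\label{sec:discussion}

\paragraph{Comparison with the printed theorem}
AFX's argument leads to \eqref{eqn:oracle} with $2\bar R_{h,k}$ in place of $\bar R_{h,k}$. They then insert
\begin{equation}\label{eqn:logfree}
\bar R_{h,k}\le(C_v+o(1))\sqrt{d_k/(nh)},
\end{equation}
with their value of $C_v$. For any sieve satisfying \eqref{eqn:logfree}, Theorem \ref{thm:main} thus gives their inequality with half the variance term. Section \ref{sec:lower} shows that both \eqref{eqn:logfree} and their inequality fail in general.

The three repairs to the hypotheses are as follows.
\begin{enumerate}
\item AFX require $\tau<1$ but sum over all $k\ge1$ in \eqref{eqn:tau}. Each term then exceeds $e^{-n/C}$ and the sum diverges, so the literal statement is vacuous. We sum over the pairs that the procedure searches.

\item AFX define $V$ as $\TV(\mu)$. The variation of a function does not give the Fourier bound they use: replacing $\varphi(t)$ by $\varphi(Nt)$ preserves $\TV(\varphi)$ and multiplies $\sup_\xi|\xi|^{r+1}|\varphi^{\FT}(\xi)|$ by $N^r$. Part (1) accepts any valid $V$. For part (2), their argument requires $\hat V$ to be consistent for $V$, which by Lemma \ref{lm:consistency} means $V=V_*$. We make no claim for $V\ge(1+\gamma)V_*$.

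\item Their window is $\log\Xi_n=\log^2n$. Assumption \ref{ass:est} covers it if $\log^2$ is the iterated logarithm. If it is the square, $\hat V$ is inconsistent even with $\hat\mu_l=\mu$ and $\hat f_l=f_T$. Indeed, unless $Y$ is a function of $T$, the error $\hat\mu^{\FT}(\Xi_n)-\mu^{\FT}(\Xi_n)$ has second absolute moment $c/n$ with $c>0$ and fourth absolute moment $O(n^{-2})$. By the Paley--Zygmund inequality, its modulus exceeds $\sqrt{c/(2n)}$ with probability bounded away from zero. On that event, $\hat V\ge\Xi_n^2\sqrt{c/(2n)}-V_*\to\infty$.
\end{enumerate}

\paragraph{Comparison with the literature}
The simplification comes from Lemma \ref{lm:holdout}, which bounds the overfitting error by the Rademacher penalty plus a Bernstein-type remainder. The closest results we know are Theorem 2.1 of \citet{bbm} and Proposition 2 of \citet{gn}. Both are deduced from Talagrand's inequality. The first inflates the penalty by a factor above one. The second includes the expected penalty in the variance, the same feature that leads AFX to require $d_k\le nh^2$. Lemma \ref{lm:holdout} does neither, and our proof of \eqref{eqn:oracle} never uses that restriction. \citet{pan} gives a short proof of Talagrand's inequality, but it relies on the convex distance inequality.

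We have not seen the reduction to holdout errors elsewhere. The other ingredients are known:
\begin{itemize}
\item Jensen's inequality is applied to averaged holdout errors by \citet{bkl}, following a device of \citet{hoe}.
\item The comparison of penalized criteria follows \citet{bbl} and AFX.
\item Lemma \ref{lm:variance} is the self-bounding argument in \citet[Chapter 3]{blm}.
\item Lemma \ref{lm:size} combines a direct count with a quadratic inequality used by \citet{mn}. The use of bounded variation to control kernel classes goes back to \citet{np}.
\item Lemmas \ref{lm:bias} and \ref{lm:consistency} follow the Fourier approach of \citet{sch} and AFX.
\end{itemize}
All of these lemmas are proved in full below.

\section{Necessity of the Logarithm}\label{sec:lower}

Even for a single covariate value, a policy chooses among about $1/h$ treatment levels whose welfare estimates are nearly independent. That choice adds only one to the VC dimension, yet the largest of the estimation errors grows like $\sqrt{\log(1/h)}$. The next theorem shows that no procedure avoids this cost.

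\begin{theorem}\label{thm:lower}
Fix $r\in\mathbb N_+$, a continuous kernel satisfying Assumption \ref{ass:kernel}, and a sequence $1\le\ell_n=o(\log n)$. Take
\[
\mathcal H=\{2^{-i}:i\in\mathbb N_+,\ 2^{-i}\ge n^{-1/(2r+1)}\},\qquad
\tau(h,k,n)=\sqrt{\frac{(\log k)^2+(\log h)^2}{nh}}.
\]
There exist a sieve and a family of distributions with the following properties.
\begin{enumerate}
\item[(1)] The distributions share $f$, $f_T$, $\mu$ and $V=V_*$. Each satisfies the hypotheses of Theorem \ref{thm:main} for large $n$. Each also satisfies AFX's conditions $W^*(\Pi_k)\to W^*(\Pi_\infty)$ and $\sup_x\TV(m(\cdot,x))\le\TV(\mu)$.
\item[(2)] For any estimators $\tilde\pi_n\in\Pi_\infty$, there is one distribution in the family under which, along a subsequence,
\[
\frac{W^*(\Pi_\infty)-W(\tilde\pi_n)}{\Omega_n+n^{-r/(2r+1)}}\to\infty\quad\text{in probability},
\]
where
\[
\Omega_n\equiv\inf_{(h,k)\in\mathcal I_n}\Big(W^*(\Pi_\infty)-W^*(\Pi_k)+\sqrt{\frac{d_k\ell_n}{nh}}+B(h)+\tau(h,k,n)\Big).
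\]
\end{enumerate}
\end{theorem}

The grid and the technical term are among those AFX recommend. With $\ell_n=1$, their inequality would make the ratio bounded in probability. It therefore fails, whatever the values of $C_v$ and of the constant in $B(h)$.

In view of \eqref{eqn:oracle}, the faulty step is \eqref{eqn:logfree}. AFX obtain it from a variance-sensitive maximal inequality without a logarithm, which they adapt from Lemma A.5 of \citet{kt}. The standard inequality of this kind contains the logarithm of the ratio of the envelope to the standard deviation; see display (18) in \citet{gn}.

\section{Conclusion}

Reading the Rademacher signs as a random sample split reduces the analysis of the penalty to a scalar Bernstein bound. This gives an elementary oracle inequality for the joint choice of bandwidth and policy class. Expressed through the VC dimension, its variance term must include a logarithm. With that correction and the repaired hypotheses, the procedure of AFX balances approximation error, variance and kernel bias as intended.

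\appendix
\numberwithin{equation}{section}
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Proofs for Results in the Main Text}\label{sec:proofs}

\subsection{The oracle inequality}

In the first two lemmas, $\mathcal G$ is any countable class with $|g|\le b$ and $\E g(Z)^2\le\sigma^2$. Write $Pg\equiv\E g(Z)$ and
\[
\Delta\equiv\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\big(g(Z_i)-Pg\big),\qquad
\hat R\equiv\frac2n\E_\eps\sup_{g\in\mathcal G}\sum_{i=1}^n\eps_ig(Z_i).
\]
Both quantities converge boundedly along finite subclasses increasing to $\mathcal G$. It therefore suffices to prove Lemmas \ref{lm:holdout}, \ref{lm:variance} and \ref{lm:size} for finite classes. Ties among maximizers are broken by a fixed ordering.

\begin{lemma}\label{lm:holdout}
For every $u>0$,
\[
\PP\Big(\Delta>\hat R+\frac{2\sigma}{\sqrt n}+u\Big)\le\exp\Big(-\frac{nu^2}{16\sigma^2+8bu}\Big).
\]
\end{lemma}

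\begin{proof}
For $A\subset\{1,\dots,n\}$, put $S_A(g)\equiv\sum_{i\in A}(g(Z_i)-Pg)$ and let $g_A$ maximize $S_A$. Take $A=\{i:\eps_i=1\}$. Each index lies in $A$ with probability $1/2$, so
\[
\tfrac n2\Delta=\max_g\E_\eps S_A(g)\le\E_\eps S_A(g_A).
\]
Evaluating the supremum in $\hat R$ at $g_A$ gives
\[
\tfrac n2\hat R\ge\E_\eps\Big[S_A(g_A)-S_{A^c}(g_A)+(Pg_A)\sum_i\eps_i\Big].
\]
Subtract, and use $|Pg_A|\le\sigma$ and $\E_\eps|\sum_i\eps_i|\le\sqrt n$:
\begin{equation}\label{eqn:key}
\tfrac n2(\Delta-\hat R)\le\E_\eps S_{A^c}(g_A)+\sigma\sqrt n.
\end{equation}
Given the signs and $(Z_i)_{i\in A}$, the function $g_A$ is fixed. Thus $S_{A^c}(g_A)$ is a sum of at most $n$ independent centered variables, each bounded by $2b$ and with variance at most $\sigma^2$. For $0<\lambda\le1/(2b)$, Jensen's inequality and the bound $e^x\le1+x+x^2$ on $[-1,1]$ give
\[
\E\exp\big(\lambda\E_\eps S_{A^c}(g_A)\big)\le\E\exp\big(\lambda S_{A^c}(g_A)\big)\le\exp(n\lambda^2\sigma^2).
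\]
By \eqref{eqn:key} and Markov's inequality, the probability in the lemma is at most $\exp(n\lambda^2\sigma^2-n\lambda u/2)$. For $\lambda=u/(4\sigma^2+2bu)$, this is at most $\exp(-n\lambda u/4)$, as claimed.
\end{proof}

\begin{lemma}\label{lm:variance}
$\Var(\hat R)\le2b\,\E\hat R/n$.
\end{lemma}

\begin{proof}
Let $\Phi\equiv n\hat R/2$, and let $\Phi_i$ be the same quantity with the $i$th summand deleted. Let $g_\eps$ maximize $\sum_j\eps_jg(Z_j)$. Then
\[
0\le\Phi-\Phi_i\le\E_\eps[\eps_ig_\eps(Z_i)]\le b.
\]
The first inequality is Jensen's inequality in $\eps_i$, and the second follows by evaluating $\Phi_i$ at $g_\eps$. The terms $\E_\eps[\eps_ig_\eps(Z_i)]$ sum to $\Phi$, so $\sum_i(\Phi-\Phi_i)^2\le b\Phi$. Fact (F1) gives $\Var(\Phi)\le b\,\E\Phi$.
\end{proof}

\begin{lemma}\label{lm:bias}
Under Assumptions \ref{ass:unconf}--\ref{ass:kernel} and \ref{ass:smooth}(1), every policy satisfies
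\[
|g_{h,\pi}|\le b_0/h,\qquad \E g_{h,\pi}^2\le\sigma_0^2/h,\qquad |W_h(\pi)-W(\pi)|\le B(h).
\]
\end{lemma}

\begin{proof}
A square-integrable function of bounded variation vanishes at infinity, so $|K|\le\kappa_1$. This gives the first bound. For the second,
\[
\E g_{h,\pi}^2\le\frac{M^2}{h^2\underline f}\,\E\int K\Big(\frac{t-\pi(X)}h\Big)^2dt=\frac{\sigma_0^2}h.
\]
For the third, $m(\cdot,x)$ is continuous and compactly supported, with an integrable Fourier transform. Plancherel's identity and Fourier inversion give, for every $a$,
\[
\int\frac1hK\Big(\frac{t-a}h\Big)m(t,x)\,dt-m(a,x)=\frac1{2\varsigma}\int\big(K^{\FT}(h\xi)-1\big)m^{\FT}(\xi,x)e^{-\ii a\xi}d\xi.
\]
The right side has modulus at most $B(h)$. At $(a,x)=(\pi(X),X)$, the left side has mean $W_h(\pi)-W(\pi)$ by unconfoundedness.
\end{proof}

\begin{lemma}\label{lm:size}
Under the same assumptions, if $d_k\le n$, then $\bar R_{h,k}\le4\sigma_0\eta_{h,k}+18b_0\eta_{h,k}^2$.
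\end{lemma}

\begin{proof}
Write $d=d_k$, $b=b_0/h$ and $\sigma^2=\sigma_0^2/h$. If $d=0$, the class contains one policy and $\bar R_{h,k}=0$. Otherwise put $N\equiv\lceil n/d\rceil$ and $L\equiv2d\log(en/d)$.

We first round the kernel. Let $v(s)$ be the variation of $K$ on $(-\infty,s]$. Each set $H_j\equiv\{s:v(s)\ge j\kappa_1/N\}$, $1\le j\le N$, is empty or a half-line. These sets cut $\mathbb R$ into intervals on which $K$ oscillates by at most $\kappa_1/N$. On each interval, replace $K$ by a value of least modulus in the closure of its range there. The resulting functions $\tilde g_\pi$ satisfy
\[
|\tilde g_\pi|\le|g_{h,\pi}|,\qquad|\tilde g_\pi-g_{h,\pi}|\le b/N.
\]

Given the sample, the vector $(\tilde g_\pi(Z_i))_{i\le n}$ is determined by which of the $nN$ statements $(T_i-\pi(X_i))/h\notin H_j$ are true. Each nontrivial statement has the form $t<\pi(X_i)$ or $t\le\pi(X_i)$. On a finite class, slightly lowering $t$ turns the second form into the first. By (F2), there are at most $(enN/d)^d\le e^L$ such vectors.

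Let $q^2\equiv\E\max_\pi\sum_i\tilde g_\pi(Z_i)^2$. Apply (F4), then (F3) to the at most $e^L$ vectors of squares, and then Jensen's inequality:
\[
q^2\le n\sigma^2+2\E\max_\pi\sum_i\eps_i\tilde g_\pi(Z_i)^2\le n\sigma^2+2b\sqrt{2L}\,q.
\]
Hence $q\le\sigma\sqrt n+2b\sqrt{2L}$. A second use of (F3) gives
\[
\tfrac n2\bar R_{h,k}\le\sqrt{2L}\,q+nb/N\le\sigma\sqrt{2nL}+4bL+bd.
\]
The claim follows from $d\le L/2$ and $L=2nh\eta_{h,k}^2$.
\end{proof}

The last lemma is needed only for part (2).

\begin{lemma}\label{lm:consistency}
Under Assumptions \ref{ass:bounded}, \ref{ass:smooth}(2) and \ref{ass:est}, we have $0<V_*<\infty$, $\PP(\hat r=r)\to1$, and $\hat V\to V_*$ in probability.
\end{lemma}

\begin{proof}
Write $\Xi=\Xi_n$. Given the data outside $F_l$, the mean of a summand of \eqref{eqn:muhat} with $i\in F_l$ differs from $\mu^{\FT}(\xi)$ by
\[
\int_{\mathcal T}(\hat\mu_l-\mu)(1-f_T/\hat f_l)e^{\ii t\xi}dt,
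\]
which is $O_p(n^{-1/2})$ uniformly in $\xi$. Let $D_l(\xi)$ be the conditionally centered contribution of the fold to \eqref{eqn:muhat}. Its terms are conditionally independent and $T$ is bounded, so $\E|D_l(\xi)|^2$ and $\E|D_l'(\xi)|^2$ are $O(1/n)$ uniformly in $\xi$. Therefore
\[
\sup_{[1,\Xi]}|D_l|\le|D_l(1)|+\int_1^\Xi|D_l'|=O_p(\Xi n^{-1/2}).
\]
Put $a(\xi)\equiv\xi^{r+1}|\mu^{\FT}(\xi)|$ and $\hat a(\xi)\equiv\xi^{r+1}|\hat\mu^{\FT}(\xi)|$. Then
\[
\sup_{[1,\Xi]}|\hat a-a|=O_p(\Xi^{r+2}n^{-1/2})=o_p(1).
\]

Let $\mu^{(r)}$ have jumps $c_j$ at the points $t_j$. Integration by parts and the Riemann--Lebesgue lemma give $a(\xi)=|\sum_jc_je^{\ii t_j\xi}|+o(1)$ as $\xi\to\infty$. Thus $a$ is bounded, and the average of $a^2$ over $[\Xi/2,\Xi]$ tends to $\sum_jc_j^2>0$. In particular, $0<V_*<\infty$.

By definition, $\hat r$ minimizes
\[
J(s)\equiv\sup_{1\le\xi\le\Xi}\hat a(\xi)(\xi/\sqrt\Xi)^{s-r},
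\]
and $J(r)=\hat V(r)\to V_*$ in probability. Fix $\xi_0\ge1$ with $a(\xi_0)>0$. For large $n$,
\[
J(s)\ge\hat a(\xi_0)\frac{\sqrt\Xi}{\xi_0}\quad\text{for all }s<r,\qquad
J(s)\ge\frac{\sqrt\Xi}2\sup_{[\Xi/2,\Xi]}\hat a\quad\text{for all }s>r.
\]
Both lower bounds diverge in probability, so $\PP(\hat r=r)\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Inequality \eqref{eqn:size} is Lemma \ref{lm:size}. We prove the two oracle inequalities together, setting $\gamma=0$ in part (1). Let $\tilde B$ be the bias penalty in use. With probability tending to one, the grid is the nonrandom one and
\begin{equation}\label{eqn:event}
B(h)\le\tilde B(h)\le(1+2\gamma)B(h)\quad\text{for all }h.
\end{equation}
This is trivial in part (1) and follows from Lemma \ref{lm:consistency} in part (2). An event of vanishing probability does not affect an $O_p$ bound.

Let $\rho_n\equiv(nh_{\min})^{-1/2}=O(n^{-r/(2r+1)})$, computed on the nonrandom grid. Let $\zeta_n$ be the positive part of
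\[
\sup_{(h,k)\in\mathcal I_n}\ \sup_{\pi\in\Pi_k}\Big(\hat W_h(\pi)-W_h(\pi)-\hat R_{h,k}-\tau(h,k,n)\Big).
\]
For $0<x\le1/\rho_n$, apply Lemma \ref{lm:holdout} to each pair with $b=b_0/h$, $\sigma^2=\sigma_0^2/h$ and $u=\tau(h,k,n)+x\rho_n$. Here $u\le2$ and $nhu^2\ge nh\tau^2+x^2$. With $C\equiv16(\sigma_0^2+b_0)$, the union bound gives
\[
\PP\big(\zeta_n>(2\sigma_0+x)\rho_n\big)\le e^{-x^2/C}\sum_{(h,k)\in\mathcal I_n}e^{-nh\tau(h,k,n)^2/C}.
\]
By \eqref{eqn:tau}, $\zeta_n=O_p(\rho_n)$.

Let $\Lambda_n$ be the infimum in the asserted inequality. Regret never exceeds $2M$, so we may assume $\Lambda_n\le2M$. Choose nonrandom $(h,k)\in\mathcal I_n$ and $\pi\in\Pi_k$ with
\begin{equation}\label{eqn:comparator}
W^*(\Pi_\infty)-W(\pi)+\bar R_{h,k}+2(1+\gamma)B(h)+\tau(h,k,n)\le\Lambda_n+\rho_n.
\end{equation}
The regret of $\pi$ and the other terms on the left are nonnegative, so $\bar R_{h,k}=O(1)$. By Lemmas \ref{lm:variance} and \ref{lm:bias}, both $\hat R_{h,k}$ and $\hat W_h(\pi)$ have variance $O(\rho_n^2)$. Chebyshev's inequality and the bias bound give
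\[
\hat W_h(\pi)-\hat R_{h,k}\ge W(\pi)-B(h)-\bar R_{h,k}-O_p(\rho_n).
\]
On the event \eqref{eqn:event}, we therefore have
\begin{align*}
W(\hat\pi)&\ge W_{\hat h}(\hat\pi)-\tilde B(\hat h)\ \ge\ \hat Q_{\hat h,\hat k}-\zeta_n\ \ge\ \hat Q_{h,k}-\zeta_n\\
&\ge\hat W_h(\pi)-\hat R_{h,k}-\tau(h,k,n)-(1+2\gamma)B(h)-\zeta_n\\
&\ge W(\pi)-\bar R_{h,k}-\tau(h,k,n)-2(1+\gamma)B(h)-O_p(\rho_n).
\end{align*}
By \eqref{eqn:comparator}, the regret of $\hat\pi$ is at most $\Lambda_n+O_p(\rho_n)$.
\end{proof}

\subsection{The lower bound}

The construction hides one bump among many possible locations, as in lower bounds for sup-norm estimation \citep[Chapter 2]{tsy}. See \citet{wbs} for the related problem of optimizing a noisy smooth function. We combine infinitely many scales in one distribution, in the manner of \citet{al}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Scales.} Given an integer $N_j$, put
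\[
n_j\equiv\lfloor\tfrac12N_j^{2r+2}\log N_j\rfloor,
\]
and let $h_j$ be the least integer power of two with $h_j^{2r+1}\ge N_j\ell_{n_j}/n_j$. As $N_j\to\infty$, we have $(N_jh_j)^{2r+1}=O(\ell_{n_j}/\log n_j)\to0$. Starting from $N_0=n_0=1$, we can therefore choose $N_j$ recursively so that
\begin{equation}\label{eqn:scales}
N_j\ge\max\{2N_{j-1},n_{j-1}\},\qquad N_jh_j\le4^{-j}.
\end{equation}

\emph{Distributions and policies.} Partition $\mathbb N_+$ into blocks $G_1,G_2,\dots$ with $|G_j|=N_j$. Let $X=(U,S)$, where $S$ is a fair sign independent of $U$, and
\[
\PP(U=0)=\tfrac12,\qquad\PP(U=u)=2^{-j-1}/N_j\quad(u\in G_j).
\]
Let $\mathcal T=[0,1]$ and $\phi(t)\equiv\max\{(t-\frac14)(\frac34-t),0\}^r$, whose maximum is $16^{-r}$. The family is indexed by $\theta=(\theta_u)_{u\ge1}$, with $\theta_u\in\{0,\dots,N_j-1\}$ for $u\in G_j$. For a large multiple $\omega$ of $4\varsigma$, set
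\begin{align*}
m(t,(0,s))&=s\phi(t),& f(t|(0,s))&=1+\tfrac s2\cos\omega t,\\
m(t,(u,s))&=sN_j^{-r}\phi(N_jt-\theta_u),& f(t|(u,s))&=1\qquad(u\in G_j).
\end{align*}
Draw a uniform variable on $[0,1]$ independently of $(T,X)$. Put $Y(t)=1$ if it is below $(1+m(t,X))/2$, and $Y(t)=-1$ otherwise.

Let $\Pi_\infty$ consist of all policies that vanish outside $\{(u,1):u\ge1\}$. Let $\Pi_k$ consist of those that also vanish for $u\notin G_1\cup\dots\cup G_k$. A shattered set has at most one point above each unrestricted covariate value and none elsewhere, so $d_k=N_1+\dots+N_k\le2N_k$.

\emph{Hypotheses.} Assumptions \ref{ass:unconf} and \ref{ass:bounded} hold with $M=1$ and $\underline f=1/2$. Averaging over $X$ gives $f_T=1$ and $\mu(t)=\frac14\phi(t)\cos\omega t$ for every $\theta$. This $\mu$ satisfies Assumption \ref{ass:smooth}(2), with jumps at $1/4$ and $3/4$. Each $m(\cdot,x)$ has the same type of smoothness, with
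\[
\TV(m(\cdot,x))\le\TV(\phi),\qquad\TV(\partial_t^rm(\cdot,x))=\TV(\phi^{(r)}).
\]
As $\omega\to\infty$, $\mu^{\FT}(\omega)\to\frac18\int\phi>0$. Hence both $V_*\ge\omega^{r+1}|\mu^{\FT}(\omega)|$ and $\TV(\mu)\ge\omega|\mu^{\FT}(\omega)|$ diverge. Fix $\omega$ with $V_*\ge\TV(\phi^{(r)})$ and $\TV(\mu)\ge\TV(\phi)$. Then Assumption \ref{ass:smooth}(1) holds with $V=V_*$, and so does AFX's variation condition.

Assumption \ref{ass:est} holds with $\hat\mu_l=\mu$, $\hat f_l=1$ and $\Xi_n=\log n$. The sum in \eqref{eqn:tau} is at most $\sum_{k,i\ge1}e^{-((\log k)^2+(i\log2)^2)/C}<\infty$. On $\mathcal I_n$ we have $k\le n$ and $nh\ge n^{2/3}$, so $0<\tau<1$ for large $n$. Finally, $W^*(\Pi_\infty)-W^*(\Pi_k)\le N_{k+1}^{-r}$. This proves part (1).

\emph{The oracle value.} Take $n=n_j$ and $(h,k)=(h_j,j)$. This pair lies in $\mathcal I_n$, because $n_j^{-1/(2r+1)}\le h_j\le1/2$ and $n_jh_j^2\ge N_j/h_j\ge d_j$. Its welfare deficiency is at most $N_{j+1}^{-r}\le n_j^{-r}\le h_j^r$. Also,
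\[
\frac{d_j\ell_{n_j}}{n_jh_j}\le2h_j^{2r},\qquad
\tau(h_j,j,n_j)^2\le\frac{2(\log n_j)^2}{n_jh_j}=o\Big(\frac{N_j}{n_jh_j}\Big)=o(h_j^{2r}).
\]
Since $B(h_j)=B(1)h_j^r$, \eqref{eqn:scales} gives, for every $\theta$,
\begin{equation}\label{eqn:small}
\Omega_{n_j}+n_j^{-r/(2r+1)}=O(h_j^r)=O(4^{-j}N_j^{-r}).
\end{equation}

\emph{The regret.} Write $N=N_j$ and $n=n_j$. Say that the estimator \emph{finds} $u\in G_j$ if $\lfloor N\tilde\pi_n(u,1)\rfloor=\theta_u$. Each $u$ that it does not find costs $2^{-j-2}N^{-1}(16N)^{-r}$ in welfare. If it finds at most half of $G_j$, then
\begin{equation}\label{eqn:large}
W^*(\Pi_\infty)-W(\tilde\pi_{n_j})\ge2^{-j-3}(16N_j)^{-r}.
\end{equation}

Fix $u\in G_j$ and all other coordinates of $\theta$. Let $P_a$ be the law of the sample when $\theta_u=a$, and let $P_\circ$ be its law when the bump at $u$ is removed. With $m$ evaluated at $\theta_u=a$, the likelihood ratio is
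\[
\frac{dP_a}{dP_\circ}=\prod_{i=1}^n\big(1+\mathbf 1\{U_i=u\}Y_i\,m(T_i,X_i)\big).
\]
Under $P_\circ$, the outcome is a fair sign given $(T,X)$ whenever $U=u$. The second moment of the ratio is therefore
\[
\big(1+\E[\mathbf 1\{U=u\}m(T,X)^2]\big)^n\le\exp(nN^{-2r-2})\le N^{1/2}.
\]
The events $E_a\equiv\{\lfloor N\tilde\pi_n(u,1)\rfloor=a\}$ are disjoint. Two applications of the Cauchy--Schwarz inequality give
\[
\frac1N\sum_{a=0}^{N-1}P_a(E_a)\le N^{-3/4}\sum_{a=0}^{N-1}P_\circ(E_a)^{1/2}\le N^{-1/4}.
\]

Now draw the coordinates of $\theta$ independently and uniformly. The expected fraction of $G_j$ that is found is at most $N_j^{-1/4}$. Let $p_j(\theta)$ be the probability under $\theta$ that $\tilde\pi_{n_j}$ finds more than half of $G_j$. By Markov's inequality and $N_j\ge2^j$,
\[
\E\sum_jp_j(\theta)\le2\sum_jN_j^{-1/4}<\infty.
\]
Some fixed $\theta$ therefore has $p_j(\theta)\to0$. Under that distribution, \eqref{eqn:large} holds with probability tending to one. Together with \eqref{eqn:small}, it makes the ratio in part (2) at least a positive constant times $2^j$.
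\end{proof}

\section{Auxiliary Results}\label{sec:aux}

The proofs use four elementary facts. The first is Theorem 3.1 of \citet{blm}. The others are in Chapters 6 and 26 of \citet{ssbd}.

\begin{enumerate}
\item[(F1)] \emph{Efron--Stein inequality.} Let $\Phi,\Phi_1,\dots,\Phi_n$ be square-integrable functions of independent variables $Z_1,\dots,Z_n$, where $\Phi_i$ does not depend on $Z_i$. Then $\Var(\Phi)\le\sum_i\E(\Phi-\Phi_i)^2$.

\item[(F2)] \emph{Sauer's lemma.} Let $p\ge d\ge1$. A class of sets with VC dimension at most $d$ picks out at most $(ep/d)^d$ subsets from any set of at most $p$ points.

\item[(F3)] \emph{Finite maxima.} If $\mathcal A\subset\mathbb R^n$ is nonempty and has at most $e^L$ elements, then
\[
\E_\eps\max_{a\in\mathcal A}\sum_i\eps_ia_i\le\sqrt{2L}\,\max_{a\in\mathcal A}\|a\|_2.
\]

\item[(F4)] \emph{Symmetrization.} For iid $Z_i$ and a finite class of bounded functions $\psi$,
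\[
\E\max_\psi\sum_i\big(\psi(Z_i)-\E\psi(Z_i)\big)\le2\,\E\max_\psi\sum_i\eps_i\psi(Z_i).
\]
\end{enumerate}

\end{document}
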